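\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\claim}[2]{\par\vskip0.6em\noindent\textsc{Claim #1.} {\itshape #2}\par\vskip0.5em\noindent}
\numberwithin{equation}{section}

\title[Generic Collapse of the Singular Set for Degenerate HJB Equations]{Generic Collapse of the Singular Set for Degenerate HJB Equations of Stochastic Drift Control}
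\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the set where the value function of a discounted drift-control problem for a degenerate diffusion in $\R^n$ is not differentiable. We assume that the data are smooth and bounded, that the value function is Lipschitz and semiconvex, and that the Hamiltonian is strictly convex in the directions orthogonal to the noise. We add to the reward a smooth potential drawn from an infinite-dimensional family. Almost surely, each nonconstant integral curve of a given noise field then contains at most $2n-2$ singular points, and the singular set has topological dimension at most $n-2$ where the noise does not vanish. If the noise spans the tangent spaces of a foliation of codimension one and the Hamiltonian is $C^2$, the singular set is almost surely at most countable. In a model problem of this kind it is nonempty for an open set of rewards. Thus, in contrast with first-order equations, singularities can be stable under perturbation and yet generically fail to propagate along any curve.
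\end{abstract}

\maketitle

\section{Introduction}

Let $n\ge2$, let $A$ be a compact metric space, and let $\rho>0$. Given $\beta\colon\R^n\times A\to\R^n$, $\sigma\colon\R^n\to\R^{n\times m}$ and $g\colon\R^n\times A\to\R$, set
\[
H(x,p)\coloneqq\max_{a\in A}\big\{g(x,a)+\langle\beta(x,a),p\rangle\big\}.
\]
For a potential $f\colon\R^n\to\R$, the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{HJB}
\rho V=H(x,DV)+\tfrac12\Tr\big(\sigma(x)\sigma^*(x)D^2V\big)+f(x)
\end{equation}
is solved by the value function of a drift-control problem with running reward $g+f$. Under standard hypotheses $V$ is semiconvex, so its singular set $\Sigma$ is covered by countably many Lipschitz hypersurfaces \cite[Ch.~4]{CS}. Federico, Ferrari and Rosestolato \cite{FFR} proved that $V$ is differentiable along the range of $\sigma$. This restricts the direction in which the gradient can jump, but not the size of $\Sigma$: if an independent Brownian coordinate is appended to a deterministic problem, every hypersurface of singularities survives.

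We show that such examples are exceptional. Suppose that the data are smooth and bounded and that $H(x,\cdot)$ is strictly convex along $\ker\sigma^*(x)$, as specified in Assumption~\ref{ass}. Then the following hold for almost every $f$ in the family \eqref{flambda}.
\begin{enumerate}[(a)]
\item Every nonconstant integral curve of a given noise field meets $\Sigma$ in at most $2n-2$ points. The set $\Sigma\cap\{\sigma\ne0\}$ has topological dimension at most $n-2$ (Theorem~\ref{thm:main}).
\item If the range of $\sigma$ is the tangent space of a foliation of codimension one and $H$ is $C^2$, then $\Sigma$ is at most \emph{countable}, whatever the dimension (Theorem~\ref{thm:corank}).
\end{enumerate}
In (b), ``countable'' cannot be replaced by ``empty'': Theorem~\ref{thm:example} gives an open set of potentials for which $\Sigma\neq\emptyset$.

When $\sigma=0$ and $H$ is strictly convex, the picture is very different. A singular point whose subdifferential is a segment is always the origin of a nonconstant arc of singularities \cite[Sec.~4.2]{CS}, and there is an extensive theory of local and global propagation; see \cite{AC,CCF,CMN}. Statement (b) and Theorem~\ref{thm:example} show that this propagation property fails for degenerate second-order equations. For such equations, bounds on second derivatives along the noise go back at least to \cite{Lions}. Full $C^{1,1}$ regularity is known under convexity hypotheses on the control problem \cite{FSW}, and the formation of singularities in the presence of transverse viscosity is studied in \cite{CGM}. We are not aware of earlier results on the size of the singular set for generic rewards.

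Singular points are states at which the controller is indifferent between distinct strategies; in economics they are known as Skiba points. Statement (b) covers models with one controlled stock of finite variation and any number of nondegenerate shocks, and planar models with a nonvanishing scalar noise. It does not require the control to act in the range of $\sigma$, which is the condition under which \cite[Sec.~3.2]{FFR} constructs a feedback map.

The mechanism is that a singular hypersurface must be tangent to the noise, and must also be the locus where two strategies break even. Together these conditions are overdetermined. To turn this into a proof we show that the strategies issuing from different singular points respond to the potential in linearly independent ways. This rests on an occupation estimate, which quantifies the classical deterministic principle that optimal trajectories avoid singularities \cite[Ch.~6]{CS}. Perturbation by potentials is due to Ma\~n\'e \cite{Mane}, and the use of convexity in the potential to handle a whole finite-dimensional family at once is an idea of Bernard and Contreras \cite{BC}. For (b) we also need an estimate for the difference of two solutions at a singular point, which we obtain by a scaling argument in the style of \cite{Simon}.

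Section~\ref{sec:main} contains the setting and the proof of (a), and Section~\ref{sec:corank} proves (b). Section~\ref{sec:appl} gives the example and the consequences for propagation and for feedback maps.

\subsection*{Notation}
Open balls are written $B_r(x)$, with $B_r=B_r(0)$. The space $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives, and $C_0(\R^n)$ of the continuous functions vanishing at infinity. The subdifferential is denoted by $D^-$. Positive constants $c,C$ may change from line to line.

\section{The generic singular set in arbitrary dimension}\label{sec:main}

Let $W$ be an $m$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. A control is an $A$-valued progressively measurable process $\alpha$, and the state solves
\begin{equation}\label{SDE}
dX_t=\beta(X_t,\alpha_t)\,dt+\sigma(X_t)\,dW_t .
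\end{equation}
Fix any sequence $\varphi_j\in C_c^\infty(\R^n)$ whose span is dense in $C_0(\R^n)$, with $\|\varphi_j\|_{C^{j+2}}\le2^{-j}$. Equip $\Lambda\coloneqq[-1,1]^{\N}$ with the product topology and with the product of the uniform distributions. For $\lambda\in\Lambda$ put
\begin{equation}\label{flambda}
f_\lambda\coloneqq\sum_{j\ge1}\lambda_j\varphi_j,\qquad g_\lambda\coloneqq g+f_\lambda .
\end{equation}
Since the $\varphi_j$ may be multiplied by a small constant, these perturbations can be made arbitrarily small in $C^\infty$. With $X_0=x$, define
\[
\mathcal J_\lambda(x;\alpha)\coloneqq\E\int_0^\infty e^{-\rho t}g_\lambda(X_t,\alpha_t)\,dt,\qquad V_\lambda(x)\coloneqq\sup_\alpha\mathcal J_\lambda(x;\alpha).
\]
A control is $\eps$-optimal at $x$ if $\mathcal J_\lambda(x;\alpha)\ge V_\lambda(x)-\eps$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(i)]
\item $\beta$ and $g$ are continuous, and $\beta(\cdot,a),g(\cdot,a),\sigma\in C_b^\infty$ with bounds independent of $a$.
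\item There are $L,\kappa>0$ such that every $V_\lambda$ is $L$-Lipschitz and $V_\lambda+\frac\kappa2|\cdot|^2$ is convex.
\item For each $x$, the function $H(x,\cdot)$ is not affine on any segment $[p,p']\subset\overline B_L$ with $p\ne p'$ and $\sigma^*(x)(p-p')=0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Item (ii) follows from (i) once $\rho$ exceeds a threshold determined by the first derivatives of $\beta$ and $\sigma$; see \cite[Rem.~3.1]{FFR}. The threshold does not depend on the reward. Item (iii) says that the control acts wherever the noise does not. It holds if $\beta=\beta_0(x)+Ba$, $g=g_0(x)-\frac12|a|^2$, $A$ is a large ball, and the ranges of $B$ and $\sigma(x)$ together span $\R^n$.
\end{remark}

\begin{definition}
The singular set $\Sigma_\lambda$ is the set of points at which $V_\lambda$ is not differentiable, that is, at which $D^-V_\lambda$ is not a singleton.
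\end{definition}

The function $V_\lambda$ is a viscosity solution of \eqref{HJB} with $f=f_\lambda$ (see \cite{FS}). It depends continuously on $\lambda$ in the uniform norm, so $(x,\lambda)\mapsto D^-V_\lambda(x)$ has closed graph. By \cite[Thm.~2.3]{FFR},
\begin{equation}\label{FFR}
\sigma^*(x)(p-p')=0\qquad\text{for all }p,p'\in D^-V_\lambda(x).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(i)]
\item Let $v\in C_b^\infty(\R^n;\R^m)$. For almost every $\lambda$, every nonconstant integral curve of the vector field $\sigma v$ contains at most $2n-2$ points of $\Sigma_\lambda$.
\item For almost every $\lambda$, the set $\Sigma_\lambda\cap\{\sigma\neq0\}$ has topological dimension at most $n-2$. In particular, it contains no topological hypersurface and disconnects no connected open subset of $\{\sigma\ne0\}$.
\end{enumerate}
\end{theorem}

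\begin{proof}
We begin with three claims that hold for every $\lambda$, and we write $V=V_\lambda$. Let
\[
\gamma(x,a)\coloneqq\min_{p\in D^-V(x)}\big\{H(x,p)-g(x,a)-\langle\beta(x,a),p\rangle\big\}\ge0 .
\]
If $Y$ solves \eqref{SDE} with control $\alpha$ between stopping times $\tau\le\tau'\le\infty$, define its loss by
\[
\cD(Y;\tau,\tau')\coloneqq\E\Big[e^{-\rho\tau}V(Y_\tau)-e^{-\rho\tau'}V(Y_{\tau'})-\int_\tau^{\tau'}e^{-\rho t}g_\lambda(Y_t,\alpha_t)\,dt\Big].
\]
The loss is additive over intervals, and $\cD(X;0,\infty)\le\eps$ for an $\eps$-optimal control.

\claim{I}{We have
\begin{equation}\label{loss}
\cD(Y;\tau,\tau')\ge\E\int_\tau^{\tau'}e^{-\rho t}\gamma(Y_t,\alpha_t)\,dt\ge0 .
\end{equation}
Moreover, $V$ is a uniform limit of smooth functions $w_k$ with $|Dw_k|\le L$ and $|\sigma^*D^2w_k\,\sigma|\le C$, where $C$ does not depend on $\lambda$.}
For $\eta<1/(2\kappa)$ let $V^\eta(x)\coloneqq\min_y\{V(y)+|x-y|^2/(2\eta)\}$. This function is $L$-Lipschitz and satisfies $-2\kappa I\le D^2V^\eta\le I/\eta$, and the minimizer obeys $|x-y|\le L\eta$. Suppose that a smooth $\phi$ touches $V^\eta$ from below at $x$. The theorem on sums \cite[Thm.~3.2]{CIL} gives a matrix $P$ such that $(D\phi(x),P)$ lies in the closed second-order subjet of $V$ at $y$ and
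\[
\Tr\big(\sigma\sigma^*(x)D^2\phi(x)\big)\le\Tr\big(\sigma\sigma^*(y)P\big)+\tfrac3\eta|\sigma(x)-\sigma(y)|^2 .
\]
Hence $V^\eta$ is a supersolution of \eqref{HJB} up to an error $C\eta$, in the viscosity sense and therefore almost everywhere. Mollifying at a scale much smaller than $\eta$, we obtain $w_k\in C_b^\infty$ with $w_k\to V$ uniformly, $|Dw_k|\le L$, $D^2w_k\ge-2\kappa I$, and
\[
H(x,Dw_k)+\tfrac12\Tr(\sigma\sigma^*D^2w_k)+f_\lambda-\rho w_k\le1/k .
\]
The nonnegative matrix $\sigma^*(D^2w_k+2\kappa I)\sigma$ thus has bounded trace, which proves the second assertion. All limit points of $Dw_k(x)$ lie in $D^-V(x)$. It\^o's formula for $e^{-\rho t}w_k(Y_t)$ and Fatou's lemma now give \eqref{loss}.

\claim{II}{Fix $e\in\R^n\setminus\{0\}$ and $\eta,R>0$, and let
\[
K_s\coloneqq\{x\in\overline B_R\colon V(x+se)+V(x-se)-2V(x)\ge\eta s\}.
\]
There are $C,s_0>0$, independent of $\lambda$, such that for $0<s\le s_0$, every initial state, every $\eps$-optimal control and every stopping time $\tau$,
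\begin{equation}\label{occ}
\E\int_\tau^\infty e^{-\rho t}\mathbf 1_{K_s}(X_t)\,dt\le C\big(s\,\E e^{-\rho\tau}+\eps\big).
\end{equation}}
Let $Y^\pm$ solve \eqref{SDE} with the same control, starting from $X_\tau\pm se$ at time $\tau$. Let $\tau'$ be the minimum of $\tau+1$ and the first time at which one of the two quantities $|Y^\pm-X\mp se|$ reaches $\eta s/(8L)$.

Suppose that $t\in[\tau,\tau']$ and $X_t\in K_s$, and let $p^\pm\in D^-V(Y_t^\pm)$. Adding the two inequalities
\[
V(X_t)\ge V(Y^\pm_t)+\langle p^\pm,X_t-Y_t^\pm\rangle-\tfrac\kappa2|X_t-Y_t^\pm|^2
\]
gives $\langle p^+-p^-,e\rangle\ge\eta/2-Cs\ge\eta/4$. For small $s$, this implies
\[
\gamma(Y_t^+,\alpha_t)+\gamma(Y_t^-,\alpha_t)\ge c>0 .
\]
Indeed, otherwise the compactness of $\overline B_R\times A\times\Lambda$ would produce two distinct elements $p^\pm$ of some $D^-V_{\bar\lambda}(x)$ and one $a$ attaining both maxima $H(x,p^\pm)$. Then $H(x,\cdot)$ would be affine on $[p^-,p^+]$, contrary to \eqref{FFR} and Assumption~\ref{ass}(iii).

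Since $|Y^\pm-X|\le Cs$ on $[\tau,\tau']$, we have $\cD(Y^\pm;\tau,\tau')\le\cD(X;\tau,\tau')+Cs\,\E e^{-\rho\tau}$. By \eqref{loss},
\[
c\,\E\int_\tau^{\tau'}e^{-\rho t}\mathbf 1_{K_s}(X_t)\,dt\le2\cD(X;\tau,\tau')+Cs\,\E e^{-\rho\tau}.
\]
The usual moment estimates give, for $h\le1$,
\begin{equation}\label{moment}
\E\Big[\sup_{\tau\le t\le\tau+h}|Y_t^\pm-X_t\mp se|^4\,\Big|\,\mathcal F_\tau\Big]\le Cs^4h^2 .
\end{equation}
Consequently $\E e^{-\rho\tau'}\le(1-c)\E e^{-\rho\tau}$. Restart the construction at $\tau'$, iterate, and sum. This proves \eqref{occ}.

\claim{III}{Let $x_1,\dots,x_N\in\Sigma_\lambda$ be distinct. There are finite measures $\mu_i^\pm$ on $\R^n$ such that
\begin{equation}\label{subgrad}
V_{\lambda'}(x_i)\ge V_\lambda(x_i)+\int(f_{\lambda'}-f_\lambda)\,d\mu_i^\pm\qquad\text{for all }\lambda'\in\Lambda,
\end{equation}
and the signed measures $\mu_i^+-\mu_i^-$, $i=1,\dots,N$, are linearly independent.}
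Choose $e_i$ so that the interval $\langle e_i,D^-V(x_i)\rangle$ has length $5$. Take a $\delta^2$-optimal control at $x_i\pm\delta e_i$, with trajectory $X^{i,\pm}$, and consider the measures
\[
\mu^\pm_{i,\delta}(F)\coloneqq\E\int_0^\infty e^{-\rho t}\mathbf 1_F(X^{i,\pm}_t)\,dt .
\]
They are tight. Let $\mu_i^\pm$ be their weak limits along a common sequence $\delta\to0$. Then \eqref{subgrad} follows by using the same controls in the problem with parameter $\lambda'$.

By \eqref{occ}, each $\mu_i^\pm$ gives mass $O(s)$ to the open set defined like $K_s$ but with strict inequalities. Every singular point belongs to such a set for all small $s$, for some rational $e,\eta,R$. Hence
\begin{equation}\label{null}
\mu_i^\pm(\Sigma_\lambda)=0 .
\end{equation}

We shall find sets $F_s$ such that $\mu_1^+(F_s)\ge cs$, while the other $2N-1$ measures give $F_s$ mass $o(s)$. Then the first coefficient of any linear relation vanishes, and by symmetry so do the others.

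Write $e=e_1$ and $\langle e,D^-V(x_1)\rangle=[q^-,q^+]$. For $s\neq0$ let $Q_s(x)\coloneqq(V(x+se)-V(x))/s$. The map $s\mapsto Q_s(x)+\frac\kappa2|e|^2s$ is nondecreasing. The one-sided limit $Q_{0+}$ is upper semicontinuous, and $Q_{0-}$ is lower semicontinuous. All these functions are bounded by $L|e|$, and
\begin{equation}\label{range}
q^--o(1)\le Q_s(x)\le q^++o(1)\qquad\text{as }(x,s)\to(x_1,0).
\end{equation}
Choose $\varrho$ so that $x_i\notin B_{3\varrho}(x_1)$ for $i\ne1$. For $s>0$ define a closed set and an open set by
\begin{align*}
F_s&\coloneqq\{x\in\overline B_\varrho(x_1)\colon Q_{-s}(x)\le q^-+1,\ Q_{0+}(x)\ge q^+-1\},\\
G_s&\coloneqq\{x\in B_{2\varrho}(x_1)\colon Q_{-s}(x)<q^-+2,\ Q_{0-}(x)>q^+-2\}.
\end{align*}
Then $F_s\subset G_s\cup\Sigma_\lambda$. For small $s$ we also have $G_s\subset K_s$, with $\eta=1/2$ and $R$ large.

We need two inequalities. Let $X$ start at $x$ with an $\eps$-optimal control, let $s$ have either sign, and let $\vartheta\le t\le1$ be a stopping time. Then
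\begin{align}
\E[sQ_s(X_\vartheta)]&\le sQ_s(x)+C|s|\sqrt t+\eps,\label{up}\\
\E[sQ_s(X_t)]&\ge sQ_s(x)-C(t+|s|\sqrt t).\label{down}
\end{align}
For \eqref{up}, start $Y$ at $x+se$ with the same control. Use $\cD(Y;0,\vartheta)\ge0$, $\cD(X;0,\vartheta)\le\eps$ and \eqref{moment}. For \eqref{down}, start $Y$ at $x+se$ with a $t$-optimal control. Use $\cD(Y;0,t)\le t$, $\cD(X;0,t)\ge0$ and $\E|Y_t-X_t-se|\le C(t+|s|\sqrt t)$.

\smallskip\emph{Lower bound.} Let $X=X^{1,+}$. Apply \eqref{up} with step $-\delta$ and \eqref{down} with step $-s$. This gives
\[
\E Q_{0+}(X_t)\ge q^+-C(\sqrt t+\delta),\qquad \E Q_{-s}(X_t)\le q^-+C\Big(s+\sqrt t+\frac{t+\delta}s\Big).
\]
Combine these with \eqref{range} and Markov's inequality. There is $c_0>0$ such that $\PP(X_t\in F_s)\ge1/2$ whenever $s$ is small and $t,\delta\le c_0s$. Since $F_s$ is closed, $\mu_1^+(F_s)\ge cs$.

\smallskip\emph{Upper bound.} Let $X$ be any of the other trajectories, with occupation measures $\mu_\delta\to\mu$. Let $\tau$ be its entrance time in $G_s$. By \eqref{null} and \eqref{occ},
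\[
\mu(F_s)\le\mu(G_s)\le Cs\limsup_{\delta\to0}\E e^{-\rho\tau}.
\]
It therefore suffices to show that, for every $T$,
\begin{equation}\label{nohit}
\lim_{s\to0}\limsup_{\delta\to0}\PP(\tau\le T)=0 .
\end{equation}

Fix $h\in(0,1)$, and consider first the event $\{\tau\le h\}$. If $X$ starts near $x_i$ with $i\ne1$, its probability is at most $Ch$. If $X=X^{1,-}$, then \eqref{up} gives $\E Q_\delta(X_{\tau\wedge h})\le q^-+C(\sqrt h+\delta)$, while $Q_\delta\ge q^-+2$ on $\overline G_s$ for small $\delta$. In view of \eqref{range}, in both cases $\limsup_{\delta\to0}\PP(\tau\le h)$ tends to zero with $h$, uniformly in $s$.

For $r\in[0,T]$, let $\Omega_r$ be the event that $X$ visits $K_s$ during $[r,r+h]$. Let $\vartheta$ be the time of the first such visit, or $r+h$ if there is none. Start $Y^\pm$ at time $r$ from $X_r\pm se$ with the control of $X$, and put $U\coloneqq V(Y^+)+V(Y^-)-2V(X)$. Since the coefficients are smooth,
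\[
\E\sup_{[r,r+h]}\big(|Y^+-Y^-|^2+|Y^++Y^--2X|\big)\le Cs^2 .
\]
The functions $V$ and $g_\lambda(\cdot,a)$ are Lipschitz and semiconvex. Hence the negative part of $U$, and that of the same expression for $g_\lambda$, have suprema with expectation $O(s^2)$. On $[r,\vartheta]$ we have $\cD(Y^+)+\cD(Y^-)-2\cD(X)\ge-2\delta^2$, and it follows that
\[
\E|U_\vartheta|\le C_T\big(\E|U_r|+s^2+\delta^2\big),\qquad U_r=s(Q_s-Q_{-s})(X_r).
\]
By \eqref{moment}, $U_\vartheta\ge s/4$ on $\Omega_r$, outside an event of probability at most $Ch^2$. If $h\le\tau\le T$, then $\Omega_r$ occurs for every $r\in[\tau-h,\tau]$. Therefore
\[
\PP(h\le\tau\le T)\le\frac1h\int_0^T\PP(\Omega_r)\,dr\le\frac{C_T}h\Big(\int|Q_s-Q_{-s}|\,d\mu_\delta+s+\frac{\delta^2}s+h^2\Big).
\]
Let $\delta\to0$ and then $s\to0$. By \eqref{null} the right side tends to $C_Th$. Letting $h\to0$ proves \eqref{nohit}, and with it \textsc{Claim III}.

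\vskip0.6em\noindent\emph{Proof of (i).}
Let $N=2n-1$, and let $\Psi_z$, $z\in\R$, be the flow of $\sigma v$. By \textsc{Claim I}, the second derivative of $z\mapsto V_\lambda(\Psi_z(y))$ is bounded on $\R$, uniformly in $y$ and $\lambda$. For $J\subset\N$ with $N$ elements, let $\partial_J(x,\lambda)$ be the set of $w\in\R^J$ such that
\[
V_{\lambda'}(x)\ge V_\lambda(x)+\langle w,\lambda'-\lambda\rangle\quad\text{whenever $\lambda'\in\Lambda$ agrees with $\lambda$ off $J$.}
\]
This multifunction has closed graph.

Consider the following countable collection of data: a set $J$; an integer $T$; a coordinate hyperplane $\Pi$ at a rational level; and rational $\eps>0$ and $w_i^\pm\in\mathbb Q^J$ with
\begin{equation}\label{nondeg}
\max_{i\le N}|\langle w_i^+-w_i^-,\theta\rangle|\ge4\eps|\theta|\qquad\text{for all }\theta\in\R^J .
\end{equation}
Let $\mathcal Z$ be the compact set of $(y,z,\lambda)\in(\Pi\cap\overline B_T)\times[-T,T]^N\times\Lambda$ such that $\partial_J(\Psi_{z_i}(y),\lambda)$ meets both balls $\overline B_\eps(w_i^\pm)$, for each $i$.

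Suppose that a nonconstant integral curve contains $N$ points of $\Sigma_\lambda$. The curve meets some $\Pi$. By \textsc{Claim III} and the density of the span of the $\varphi_j$, the matrix $\big(\int\varphi_j\,d(\mu_i^+-\mu_i^-)\big)_{i\le N,\,j\in J}$ is invertible for some $J$. By \eqref{subgrad}, $\lambda$ then lies in the projection of one of the sets $\mathcal Z$. It remains to show that each such projection is null.

Take $(y,z,\lambda),(y',z',\lambda')\in\mathcal Z$ with $\theta\coloneqq\lambda'-\lambda$ supported in $J$. The function $d(t)\coloneqq(V_{\lambda'}-V_\lambda)(\Psi_t(y))$ satisfies $|d|\le C|\theta|$ and $|d''|\le C$ on $\R$. Hence $|d'|\le C|\theta|^{1/2}$. The definition of $\mathcal Z$ gives
\[
\langle w_i^\pm,\theta\rangle\le d(z_i)+\eps|\theta|,\qquad-\langle w_i^\mp,\theta\rangle\le-d(z_i')+C|y-y'|+\eps|\theta| .
\]
Adding these and using \eqref{nondeg}, we get $2\eps|\theta|\le C|y-y'|+C|\theta|^{1/2}|z-z'|$. Thus
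\[
|\theta|\le C\big(|y-y'|+|z-z'|^2\big).
\]
Divide the range of $y$ into cells of diameter $\delta$, and that of $z$ into cells of diameter $\sqrt\delta$. Once the coordinates off $J$ are fixed, the projection of $\mathcal Z$ on $\R^J$ is covered by $C\delta^{-(n-1)-N/2}$ sets of diameter $C\delta$. Its measure is at most $C\delta^{N/2-(n-1)}=C\delta^{1/2}$, hence zero. Fubini's theorem proves (i).

\vskip0.6em\noindent\emph{Proof of (ii).}
Fix $\lambda$ for which (i) holds for every column of $\sigma$. The set $\Sigma_\lambda\cap\{\sigma\ne0\}$ is a countable union of compact sets
\[
F=\{x\in B\colon D^-V(x)\text{ meets both }\overline B_\eps(p^+)\text{ and }\overline B_\eps(p^-)\}.
\]
Here $e\coloneqq p^+-p^-$ has length $8\eps$, and $B$ is a closed ball of diameter at most $\eps/\kappa$ on which some column $Z$ of $\sigma$ does not vanish. Semiconvexity gives
\begin{equation}\label{mono}
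\langle p'-p,x'-x\rangle\ge-\kappa|x'-x|^2\qquad\text{for }p\in D^-V(x),\ p'\in D^-V(x').
\end{equation}
Hence $|\langle e,x'-x\rangle|\le\frac38|e||x'-x|$ on $F$, so $F$ is a Lipschitz graph over its projection $F'\subset e^\perp$.

Suppose that $F'$ has nonempty interior in $e^\perp$, and let $S$ be the graph over that interior. For $x\in S$ and small $t>0$ there are points $x_t=x+t(Z(x)+c_te)\in S$, with $c_t$ bounded. Along any sequence $t\to0$ we can extract a subsequence on which $c_t\to\bar c$ and chosen elements of $D^-V(x_t)\cap\overline B_\eps(p^\pm)$ converge to $\bar p^\pm\in D^-V(x)$. By \eqref{mono}, both $\bar p^+$ and $\bar p^-$ maximize $\langle\cdot,Z(x)+\bar ce\rangle$ on $D^-V(x)$. Their difference is orthogonal to $Z(x)$ by \eqref{FFR}, and is not orthogonal to $e$. So $\bar c=0$.

Thus $Z$ is tangent to the locally closed set $S$ at each of its points. By Nagumo's theorem \cite[Ch.~1]{Aubin}, $S$ contains an arc of an integral curve of $Z$, contradicting (i). Hence $F'$ has empty interior.

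We conclude with three facts from \cite[Chs.~III--IV]{HW}. A subset of $\R^{n-1}$ with empty interior has dimension at most $n-2$. A countable union of compact sets of dimension at most $n-2$ has dimension at most $n-2$. Such a set cannot disconnect a domain of $\R^n$.
\end{proof}

\section{The generic singular set when the noise has corank one}\label{sec:corank}

When only one direction is free of noise, much more is true. The geometric hypothesis of the next theorem holds if the last row of $\sigma$ vanishes and the other rows are linearly independent. It also holds if $n=2$, $m=1$ and $\mathcal O=\{\sigma\ne0\}$.

\begin{theorem}\label{thm:corank}
Let Assumption~\ref{ass} hold, and let $\mathcal O\subset\R^n$ be open. Suppose that on $\mathcal O$ the range of $\sigma$ is the tangent space of a smooth foliation of codimension one, and that $H$ is $C^2$ in a neighbourhood of $\mathcal O\times\overline B_L$. Then, for almost every $\lambda$, the set $\Sigma_\lambda\cap\mathcal O$ is at most countable.
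\end{theorem}

\begin{proof}
Put $j(x,\lambda)\coloneqq\diam D^-V_\lambda(x)$. Give the set
\[
\mathcal S\coloneqq\{(x,\lambda)\colon x\in\Sigma_\lambda\cap\mathcal O\}
\]
the separable metrizable topology induced by the map $(x,\lambda)\mapsto(x,\lambda,j(x,\lambda))$. We study $\mathcal S$ near one of its points $(x_0,\lambda^0)$.

Use a chart $x=(z,y)\in\R^{n-1}\times\R$ centred at $x_0$ in which the leaves are the level sets of $y$. Keeping the same letters, we have almost everywhere
\begin{equation}\label{chart}
\tfrac12\Tr\big(\fa(x)D_z^2V_\lambda\big)+H(x,DV_\lambda)+f_\lambda-\rho V_\lambda=0,
\end{equation}
where $\fa$ is smooth and positive definite. The new $H$ differs from the old one by a linear change of the variable $p$ and a term linear in $p$. Near $0$ the $V_\lambda$ are uniformly Lipschitz and semiconvex, and $D_z^2V_\lambda$ is uniformly bounded by \textsc{Claim I}. By \eqref{FFR},
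\[
D^-V_{\lambda^0}(0)=\{p_0\}\times[q^-,q^+],\qquad q^-<q^+ .
\]
The function $H_0(q)\coloneqq H(0,(p_0,q))$ is strictly convex on $[q^-,q^+]$. Write $\fa_0=\fa(0)$.

Let $\cW$ be the class of locally Lipschitz functions $u$ with $D_z^2u$ locally bounded. To $(x,\lambda)$ we associate the linearized operator, acting in the variable $\xi$,
\[
\cL u\coloneqq\tfrac12\Tr\big(\fa(x+\xi)D_z^2u\big)+\langle b,Du\rangle,\qquad b(\xi)\coloneqq D_pH\big(x+\xi,DV_\lambda(x+\xi)\big).
\]
Let $\cL'$ be the operator associated to $(x',\lambda')$. Put $d(\xi)\coloneqq V_{\lambda'}(x'+\xi)-V_\lambda(x+\xi)$ and $\phi(\xi)\coloneqq(f_{\lambda'}-f_\lambda)(x+\xi)$. Subtracting the two equations and using the convexity of $H$, we obtain
\begin{equation}\label{diff}
\cL d\le\rho d-\phi+C|x-x'|,\qquad\cL'd\ge\rho d-\phi-C|x-x'|\qquad\text{a.e.}
\end{equation}

\claim{IV}{Let $U$ be bounded and open, and let $u\in\cW\cap C(\overline U)$ satisfy $\cL u\ge c>0$ a.e.\ in $U$. Then $\max_{\overline U}u=\max_{\partial U}u$.}
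Since $D_p^2H\ge0$ and $V_\lambda$ is semiconvex, mollifying $V_\lambda$ shows that $\operatorname{div}b\ge-C$ in the sense of distributions. If the claim failed, then for $M$ slightly below $\max u$ the function $v=(u-M)^+$ would be nonzero and compactly supported in $U$. Integration by parts and Young's inequality give
\[
c\int v\le\int v\,\cL u\le C\int v^2 .
\]
This is impossible when $\sup v$ is small.

\vskip0.5em
Let $S_s(z,y)\coloneqq(sz,s^2y)$ and $\|(z,y)\|\coloneqq\max\{|z|,|y|^{1/2}\}$. Given $(x_k,\lambda^k)\to(0,\lambda^0)$ in $\mathcal S$ and $s_k\to0$, define $\cL_k$ by $\cL_k(u\circ S_{s_k})=s_k^2(\cL u)\circ S_{s_k}$, where $\cL$ is associated to $(x_k,\lambda^k)$. On compact sets, the diffusion matrix of $\cL_k$ tends uniformly to $\fa_0$, its drift in $z$ tends uniformly to zero, and its drift in $y$, denoted $b_k$, is bounded. \textsc{Claim IV} applies to $\cL_k$.

\claim{V}{We have $b^+\coloneqq H_0'(q^+)>0>b^-\coloneqq H_0'(q^-)$. Along a subsequence the functions
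\[
u_k(z,y)\coloneqq s_k^{-2}\big[V_{\lambda^k}(x_k+S_{s_k}(z,y))-V_{\lambda^k}(x_k)-s_k\langle D_zV_{\lambda^k}(x_k),z\rangle\big]
\]
converge locally uniformly to $w(z)+\max\{q^+y,q^-y\}$ with $w$ smooth, and $b_k\to b^\pm$ locally uniformly in $\{\pm y>0\}$. Moreover, there are $c>0$ and $\omega_k\in\cW$ such that, on each compact set, $\omega_k\to\frac12(q^+-q^-)|y|$ uniformly and $\cL_k\omega_k\ge c$ for large $k$.}
The derivatives $\partial_yu_k$ and $D_z^2u_k$ are bounded, so a subsequence converges locally uniformly to some $u$. This limit is convex in $y$ and satisfies $q^-\le\partial_yu\le q^+$. Since $j(x_k,\lambda^k)\to j(0,\lambda^0)$, the endpoints of $D^-V_{\lambda^k}(x_k)$ converge to $(p_0,q^\pm)$. Hence $u(0,y)=\max\{q^+y,q^-y\}$.

Fix $t>0$ and let $d(z,y)\coloneqq u(z,y+t)-u(z,y)$. Apply \eqref{diff} with $x=x_k$, $x'=x_k+(0,s_k^2t)$ and $\lambda=\lambda'=\lambda^k$. Together with \textsc{Claim IV}, it shows in the limit that both $v=d$ and $v=-d$ satisfy
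\[
\tfrac12\Tr(\fa_0D_z^2v)+C|\partial_yv|\ge0
\]
in the viscosity sense. The maxima of such a function propagate in the $z$-directions. Indeed, Hopf's barrier shows that the normal to any ball touching the maximum set from outside is parallel to the $y$-axis, and Bony's tangency theorem \cite{Bony} then makes that set invariant under translations in $z$.

Now $q^-t\le d\le q^+t$. The upper bound is attained at $(0,y)$ for $y\ge0$, and the lower bound for $y\le-t$. Therefore $u=w(z)+\max\{q^+y,q^-y\}$.

By semiconvexity, $\partial_yu_k\to q^\pm$ locally uniformly in $\{\pm y>0\}$. Passing to the limit in \eqref{chart} on each half-space gives
\[
\tfrac12\Tr(\fa_0D^2w)+H_0(q^\pm)=\rho V_{\lambda^0}(0)-f_{\lambda^0}(0).
\]
So $w$ is smooth and $H_0(q^+)=H_0(q^-)$. Strict convexity yields $b^+>0>b^-$.

Finally, set $\bar q=(q^++q^-)/2$ and $\omega_k\coloneqq u_k-w-\bar qy$. With $q=\partial_yu_k$, the last display and \eqref{chart} give
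\[
\cL_k\omega_k=H_0(q^+)-H_0(q)+H_0'(q)(q-\bar q)+o(1)\ge H_0(q^+)-H_0(\bar q)+o(1).
\]
Since $H_0(q^+)>H_0(\bar q)$, the claim follows.

\claim{VI}{Let $\cL_k,\cL_k'$ correspond to two sequences converging to $(0,\lambda^0)$ in $\mathcal S$, with the same scales $s_k\to0$. Let $\psi\in C_c^\infty(\{y>0\})$. Let $E_k\in\cW$ be defined on sets exhausting $\R^n$ and locally uniformly bounded, with
\[
\cL_kE_k\le-\psi+o(1),\qquad\cL_k'E_k\ge-\psi-o(1)
\]
uniformly on compact sets. Then a subsequence converges locally uniformly in $\{\pm y>0\}$ to solutions $E^\pm$ of
\begin{equation}\label{heat}
\tfrac12\Tr(\fa_0D_z^2E^\pm)+b^\pm\partial_yE^\pm=-\psi,
\end{equation}
which are smooth up to $\{y=0\}$. If $E^+$ and $E^-$ both vanish, then this subsequence tends to zero locally uniformly in all of $\R^n$.}
Some measurable convex combination of $\cL_k$ and $\cL_k'$ maps $E_k$ to $-\psi+o(1)$. By \textsc{Claim V}, its coefficients converge locally uniformly in $\{\pm y>0\}$ to those of \eqref{heat}. The interior $W^{2,1}_p$ estimates for small perturbations of the heat operator (see \cite{Krylov}) give compactness and the limit equation. On either side, \eqref{heat} is a forward heat equation in the time variable $-|y|$. So $\{y=0\}$ is the terminal time, and locally bounded solutions are smooth up to it.

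Suppose that $E^\pm=0$. Let $z_0$ range over a compact set, and let $K$ bound $|E_k|$ on $\{|z-z_0|\le1,\,|y|\le1\}$. For small $\delta$, consider
\[
u\coloneqq E_k-K|z-z_0|^2+K'\omega_k'\qquad\text{on }U\coloneqq\{|z-z_0|<1,\ |y|<\delta\},
\]
where $\omega_k'$ is given by \textsc{Claim V} for $\cL_k'$. If $K'$ is large, independently of $\delta$, then $\cL_k'u\ge1$ for large $k$. On $\partial U$ we have $u\le C\delta+o(1)$. \textsc{Claim IV} gives $E_k(z_0,y)\le C\delta+o(1)$ for $|y|\le\delta$. The same argument applies to $-E_k$ and $\cL_k$, and $\delta$ is arbitrary.

\claim{VII}{There are a neighbourhood $\mathcal U$ of $(0,\lambda^0)$ in $\mathcal S$ and linearly independent, finitely supported real sequences $\nu^1,\dots,\nu^{n-1}$ with the following property. If $((z,y),\lambda)$ and $((z',y'),\lambda')$ belong to $\mathcal U$ and $\lambda'-\lambda=\sum_i\theta_i\nu^i$, then
\begin{equation}\label{graph}
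|\theta|+|y-y'|\le C|z-z'| .
\end{equation}}
For $\psi\in C_c^\infty(\{|z|<1,\ 2<y<3\})$, let $P_\psi$ be the bounded solution of \eqref{heat} in $\{y>0\}$ that vanishes for $y\ge3$. The $z$-derivatives of the heat kernel are linearly independent on every open set of positive times. We can therefore choose $\psi_1,\dots,\psi_{n-1}$ so that the vectors $D_zP_{\psi_i}(0)$ form the standard basis of $\R^{n-1}$. For small $r>0$, choose finitely supported $\nu^i$ with
\[
\sup\big|f_{\nu^i}-r^{-2}\psi_i\circ S_r^{-1}\big|\le1 .
\]
These sequences are linearly independent when $r$ is small.

We first show that on a sufficiently small neighbourhood $\mathcal U_r$, with $C$ \emph{independent of $r$},
\begin{equation}\label{apriori}
\sup_{\R^n}|V_{\lambda'}-V_\lambda|\le C|\theta|,\qquad|y-y'|\le C\big(|\theta|+|z-z'|\big).
\end{equation}
Apply \textsc{Claim V} to the constant sequence $(0,\lambda^0)$. For small $r$, the second difference of $V_{\lambda^0}$ in $y$, with step $s=4r^2$, is at least $cs$ on the supports of the $\psi_i\circ S_r^{-1}$. The same holds for $V_\lambda$ when $\lambda$ is close enough to $\lambda^0$.

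Let $e$ be the vector $\partial_y$ at $x_0$, read in the original coordinates. The steps just used differ from $\pm se$ by $o(s)$. Hence these supports lie in the set $K_s$ of \textsc{Claim II}, with $\eta$ independent of $r$. Along an $\eps$-optimal trajectory for $\lambda$ or for $\lambda'$, from any initial state, \eqref{occ} gives
\[
\E\int_0^\infty e^{-\rho t}|f_{\lambda'}-f_\lambda|(X_t)\,dt\le C|\theta|(1+r^{-2}\eps).
\]
Letting $\eps\to0$ proves the first inequality in \eqref{apriori}.

For the second, suppose that $y<y'$, and put $\epsilon_0=(q^+-q^-)/4$. If $\mathcal U_r$ is small, semiconvexity gives
\[
V_\lambda(z,y')-V_\lambda(z,y)\ge(q^+-\epsilon_0)(y'-y),\qquad V_{\lambda'}(z',y')-V_{\lambda'}(z',y)\le(q^-+\epsilon_0)(y'-y).
\]
The left sides differ by at most $C(|\theta|+|z-z'|)$, which proves \eqref{apriori}.

It remains to find $r$ and a neighbourhood on which $|\theta|\le|z-z'|$. Suppose there are none. Then there are $r_k\to0$ and pairs $(x_k,\lambda^k),(x_k',\lambda'^k)\in\mathcal U_{r_k}$ with $|\theta^k|>|z_k-z_k'|$. We may choose them so that both converge to $(0,\lambda^0)$ in $\mathcal S$, $S_{r_k}^{-1}x_k\to0$, and $\theta^k/|\theta^k|\to\bar\theta$. By \eqref{apriori}, $|x_k-x_k'|\le C|\theta^k|$, and the functions
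\[
E_k(\xi)\coloneqq\frac{V_{\lambda'^k}(x_k'+S_{r_k}\xi)-V_{\lambda^k}(x_k+S_{r_k}\xi)}{|\theta^k|}
\]
are uniformly bounded. By \eqref{diff}, \textsc{Claim VI} applies with $s_k=r_k$ and $\psi=\sum_i\bar\theta_i\psi_i$. Bounded ancient solutions of the heat equation are constant, so $E^-$ and $E^+-P_\psi$ are constant. In particular,
\begin{equation}\label{mismatch}
D_zE^+(0)=\bar\theta\ne0=D_zE^-(0).
\end{equation}

We now show that these two derivatives must agree. Let $\ell_k(z,y)\coloneqq E_k(0)+\langle D_zE_k(0),z\rangle$ and
\[
M_k\coloneqq\sup_{0<\|\xi\|\le1}\frac{|E_k(\xi)-\ell_k(\xi)|}{\|\xi\|^{3/2}},
\]
which is finite because $E_k\in\cW$. Suppose that $M_k\to\infty$ along a subsequence. Choose $\xi_k$ at which the quotient is at least $M_k/2$, and put $t_k=\|\xi_k\|$. The affine functions $\ell_k/M_k$ are bounded by $\|\xi\|^{3/2}+o(1)$ on $\{\|\xi\|\le1\}$, so they tend to zero. Consequently $t_k\to0$.

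Consider
\[
\widetilde E_k\coloneqq\frac{(E_k-\ell_k)\circ S_{t_k}}{M_kt_k^{3/2}} .
\]
These functions are bounded by $\|\xi\|^{3/2}$ on $\{\|\xi\|\le1/t_k\}$. Since $\psi=0$ on $\{\|\xi\|\le1\}$ and $|D\ell_k|\le CM_k$, they satisfy the hypotheses of \textsc{Claim VI} at the scales $r_kt_k$, with zero right-hand side. Their limits $\widetilde E^\pm$ are ancient solutions of the heat equation bounded by $\|\xi\|^{3/2}$. By Liouville's theorem they are affine functions of $z$, and the bound near the origin forces them to vanish. \textsc{Claim VI} now gives $\widetilde E_k\to0$ uniformly on $\{\|\xi\|=1\}$, contrary to the choice of $\xi_k$.

So $M_k$ is bounded, and a subsequence of $\ell_k$ converges to an affine function $\ell$. We obtain $|E^\pm-\ell|\le C\|\xi\|^{3/2}$ near $0$, with the same $\ell$ on both sides. This contradicts \eqref{mismatch} and proves \textsc{Claim VII}.

\vskip0.6em\noindent\emph{Conclusion.}
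By the Lindel\"of property, countably many open sets $\mathcal U$ as in \textsc{Claim VII} cover $\mathcal S$. Fix one of them, and let $\mathcal B$ be the set of $\lambda$ such that $(x,\lambda)\in\mathcal U$ for infinitely many $x$. Since $j$ is upper semicontinuous, $\mathcal U$ is a Borel subset of $\R^n\times\Lambda$. Hence $\mathcal B$ is a countable intersection of analytic sets, and is measurable.

Fix an affine space parallel to the span of the $\nu^i$, with coordinates $\theta$. By \eqref{graph}, the part of $\mathcal U$ lying over it is the graph of a Lipschitz map $z\mapsto(y(z),\theta(z))$ on a bounded subset of $\R^{n-1}$. The area formula shows that almost every $\theta\in\R^{n-1}$ has finitely many preimages. The $\nu^i$ involve only finitely many coordinates, so $\mathcal B$ is null by Fubini's theorem. Outside countably many such null sets, $\Sigma_\lambda\cap\mathcal O$ is a countable union of finite sets.
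\end{proof}

\section{Applications to propagation of singularities and feedback maps}\label{sec:appl}

\subsection{Stable singularities that do not propagate}
Theorem~\ref{thm:corank} might suggest that the generic value function is $C^1$. This is false already for a quadratic Hamiltonian. With $x=(z,y)\in\R^{n-1}\times\R$ and $G,f\in C_b^\infty(\R^n)$, consider
\begin{equation}\label{model}
V=\tfrac12|DV|^2+\tfrac12\Delta_zV+G+f .
\end{equation}
Here $V$ is the value function for $\rho=1$, $dX_t=\alpha_t\,dt+(dW_t,0)$, $g=G-\frac12|a|^2$, and $A=\overline B_R$. The dynamics commute with translations, so $V$ inherits the Lipschitz and semiconvexity constants of $G+f$. We take $R$ larger than all the Lipschitz constants that occur. Then Assumption~\ref{ass} and the hypotheses of Theorem~\ref{thm:corank} hold with $\mathcal O=\R^n$.

\begin{theorem}\label{thm:example}
For every $n\ge2$ there are $G\in C_b^\infty(\R^n)$ and $\eps>0$ with the following properties.
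\begin{enumerate}[(i)]
\item For every $f\in C_b^\infty(\R^n)$ with $\|f\|_{C^2}\le\eps$, the solution $V$ of \eqref{model} has a singular point.
\item For $f=\eps f_\lambda$ and almost every $\lambda$, the singular set is nonempty and at most countable. In particular, every continuous curve contained in it is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (ii) follows from (i) and Theorem~\ref{thm:corank}.

To prove (i), choose $K$ with $K\int_2^3e^{-t}\,\PP(|W_t|\le1)\,dt\ge5$. Let $\chi\in C_c^\infty(\{y>1\})$ satisfy $0\le\chi\le K$, with $\chi=K$ on $\{|z|\le1,\ 2\le y\le3\}$. Let $v_0\in C_b^\infty(\R)$ satisfy $v_0'=-1$ on $[-K-2,K+2]$. Put
\[
G_0\coloneqq v_0(y)-\tfrac12v_0'(y)^2,\qquad G\coloneqq G_0+\chi .
\]
The value function for the potential $G_0$ is $v_0(y)$. Let $\underline V$ be the one for $G_0+f$, so that $|\underline V-v_0|\le\eps$ and $\underline V\le V$. Since $\chi$ has compact support and the drift is bounded, $V-\underline V\to0$ as $|z|\to\infty$, uniformly in $y$.

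By semiconvexity we can fix $\eps\le1$ so small that the following holds in the strip $|y|\le K+1$. The $y$-component of every subgradient of $\underline V$ is at most $-1/2$, and the same is true of $V$ for large $|z|$.

From the origin, use the control $(0,1)$ during $[0,3]$, and afterwards the optimal feedback for $v_0$. Relative to $v_0$, this loses at rate $2$ during $[0,3]$. Hence
\[
V(0)\ge v_0(0)-2-\eps+5>\underline V(0).
\]

Let $\cL=\frac12\Delta_z+\langle DV,D\,\cdot\rangle$ and $\zeta(y)\coloneqq\min\{K,(y+K)^+\}$. We have $\zeta\ge\chi$ and $\zeta'\,\partial_y\underline V+\frac12(\zeta')^2\le0$ a.e. Thus $\underline V+\zeta$ is an a.e.\ supersolution of \eqref{model}, and the bounded function $u=V-\underline V-\zeta$ satisfies $\cL u\ge u$. Apply \textsc{Claim IV} to $u-\delta\sqrt{1+|x|^2}$ on its superlevel sets, and let $\delta\to0$. This gives $u\le0$, so $V=\underline V$ for $y\le-K$. Consequently
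\[
y_0\coloneqq\sup\{t\colon V=\underline V\text{ on }\{y\le t\}\}\in[-K,0].
\]

Suppose that $V$ is differentiable at every point of $\{y=y_0\}$. Then $\partial_yV\le-1/2$ there. By the upper semicontinuity of $D^-V$ and the bound for large $|z|$, we have $\partial_yV\le0$ a.e.\ in a strip $y_0<y<y_1$, with $y_1<1$.

In this strip $\chi=0$, so $u=V-\underline V$ satisfies $\cL u\ge u$. Also $u=0$ on $\{y=y_0\}$. The function
\[
\Phi\coloneqq(y_1-y)^{-1}+\sqrt{1+|z|^2}
\]
satisfies $\cL\Phi\le C$ in the strip. \textsc{Claim IV}, applied as before to $u-\delta\Phi$, gives $u=0$ there. This contradicts the definition of $y_0$.
\end{proof}

\subsection{Feedback maps and higher corank}

\begin{remark}
Suppose that the hypotheses of Theorem~\ref{thm:corank} hold with $\mathcal O=\R^n$. For almost every $\lambda$, the candidate feedback map
\[
x\mapsto\operatorname*{argmax}_{a\in A}\big\{g(x,a)+\langle\beta(x,a),DV_\lambda(x)\rangle\big\}
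\]
is then defined through the classical gradient at all but countably many states. No inclusion between the controlled directions and the range of $\sigma$ is needed. By Theorem~\ref{thm:example}, the exceptional states cannot in general be removed by a small perturbation of the reward.
\end{remark}

\begin{remark}
Our results suggest that a noise of rank $k$ generically lowers the Hausdorff dimension of the singular set to at most $n-1-k$. Theorem~\ref{thm:corank} proves this for a foliation with $k=n-1$. For noise of higher corank we have proved only the bound along integral curves and the bound on the \emph{topological} dimension in Theorem~\ref{thm:main}. The Hausdorff estimate remains open in that case.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AC} P.~Albano, P.~Cannarsa, \emph{Propagation of singularities for solutions of nonlinear first order partial differential equations}, Arch. Ration. Mech. Anal. 162 (2002), 1--23.

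\bibitem{Aubin} J.-P.~Aubin, \emph{Viability Theory}, Birkh\"auser, 1991.

\bibitem{BC} P.~Bernard, G.~Contreras, \emph{A generic property of families of Lagrangian systems}, Ann. of Math. 167 (2008), 1099--1108.

\bibitem{Bony} J.-M.~Bony, \emph{Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es}, Ann. Inst. Fourier 19 (1969), 277--304.

\bibitem{CCF} P.~Cannarsa, W.~Cheng, A.~Fathi, \emph{Singularities of solutions of time dependent Hamilton--Jacobi equations. Applications to Riemannian geometry}, Publ. Math. IH\'ES 133 (2021), 327--366.

\bibitem{CMN} P.~Cannarsa, M.~Mazzola, K.~T.~Nguyen, \emph{On the structure of the value function of optimal exit time problems}, arXiv:2406.06409.

\bibitem{CS} P.~Cannarsa, C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

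\bibitem{CGM} C.~Collot, T.-E.~Ghoul, N.~Masmoudi, \emph{Singularity formation for Burgers' equation with transverse viscosity}, Ann. Sci. \'Ec. Norm. Sup\'er. 55 (2022).

\bibitem{CIL} M.~G.~Crandall, H.~Ishii, P.-L.~Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{FSW} F.~de~Feo, A.~\'Swi\c{e}ch, L.~Wessels, \emph{Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions}, arXiv:2310.03181.

\bibitem{FFR} S.~Federico, G.~Ferrari, M.~Rosestolato, \emph{Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control}, arXiv:2501.15285.

\bibitem{FS} W.~H.~Fleming, H.~M.~Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

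\bibitem{HW} W.~Hurewicz, H.~Wallman, \emph{Dimension Theory}, Princeton University Press, 1941.

\bibitem{Krylov} N.~V.~Krylov, \emph{Lectures on Elliptic and Parabolic Equations in Sobolev Spaces}, American Mathematical Society, 2008.

\bibitem{Lions} P.-L.~Lions, \emph{Optimal control of diffusion processes and Hamilton--Jacobi--Bellman equations III. Regularity of the optimal cost function}, Coll\`ege de France Seminar, Vol.~V, Pitman, 1983, 95--205.

\bibitem{Mane} R.~Ma\~n\'e, \emph{Generic properties and problems of minimizing measures of Lagrangian systems}, Nonlinearity 9 (1996), 273--310.

\bibitem{Simon} L.~Simon, \emph{Schauder estimates by scaling}, Calc. Var. Partial Differential Equations 5 (1997), 391--407.

\end{thebibliography}

\end{document}
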